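# Identifying the Best Fair Intervention at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit fixed-budget identification of the best soft intervention in a causal model under a fairness constraint and a cost constraint. The error exponent of Gao and Feng (2021) is inversely quadratic in a leakage parameter and vanishes as the horizon grows. With the same information, we make the dependence linear, remove the dependence on the horizon, and show that the new exponent is tight up to a universal constant. We then compete with the best fixed allocation tuned to the instance. At oracle complexity $H^\star$, our exponent loses a factor $\log H^\star(\log\log H^\star)^p$ for any $p>1$, and no algorithm achieves $p=1$.

## 1 Introduction

Online platforms leave many decisions to algorithms, and the algorithm that earns the most may treat customer groups very differently. Before deployment, a platform would like to find the most profitable candidate among those that are fair. Trials are costly, but the candidates act on a common causal system, so a trial of one leaks information about the others.

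Gao and Feng (2021) formalized this problem. With $K$ arms and $T$ pulls, their main theorem bounds the probability of error by
$$8K^2\rho^\star\exp\Big(-\Omega\Big(\frac{T}{\bar H\log\log T}\Big)\Big),\qquad \bar H\asymp\max_{k\ne k^\star}\frac{\sigma_k^2\log^3(2/\Delta_k)}{\Delta_k^2}.\tag{1}$$
Here $\Delta_k$ is the gap of arm $k$ and $\rho^\star$ is logarithmic in the gaps. The parameter $\sigma_k\ge1$ measures how poorly information leaks to the arms with gap at most $\Delta_k$. Without leakage it is at least the number of such arms, and costs can make it arbitrarily large.

Our contributions are as follows. First, we replace $\bar H\log\log T$ by $L\max_k\sigma_k/\Delta_k^2$, where $L\le\min\{K,1+\log_2\max_k\sigma_k\}$ (Theorem 1). Second, we replace pairwise leakage by the price $H^\star$ of the cheapest experiment that certifies the answer, and attain the exponent $1/H^\star$ up to a logarithmic factor (Theorem 2). This algorithm needs no divergences when the sensitive attribute acts upstream of the intervention. Third, on hard instances with noisy binary outcomes, no fixed allocation has an exponent above a constant times $1/H^\star$ (Theorem 3). Finally, the logarithmic losses in both upper bounds are necessary (Theorem 4).

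## 2 Related Work

In causal bandits, the closest works are Gao and Feng (2021) and Sen et al. (2017). The latter introduced the unconstrained problem and proved a bound of the form (1), so our results improve that case too. Lattimore et al. (2016) bound the simple regret by importance sampling from a mixture of known distributions. Eldowa et al. (2024) study cumulative regret under leakage. Li et al. (2022) and Abouei et al. (2026) give instance-optimal fixed-confidence algorithms for related unconstrained models.

Constrained identification was studied by Camilleri et al. (2022) at fixed confidence and by Faizal and Nair (2022) at fixed budget without leakage. Bian and Tan (2025) attain the oracle rate in linear bandits for the *posterior* probability of error, whereas we bound the frequentist probability. A fixed budget is known to carry a price of adaptation (Carpentier and Locatelli, 2016; Degenne, 2023; Goldberger, 2026), and Theorem 4 uses the arm-flipping argument of Carpentier and Locatelli. Balagopalan et al. (2026) convert fixed-confidence algorithms to fixed budget at a loss of $\log T$ in the exponent. The outer loop in Theorem 2 is their scheme with summable budget shares. The routine that it calls is our main new ingredient.

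We use several existing tools. Our estimator combines the balance heuristic (Veach and Guibas, 1995) with smoothed weights (Neu, 2015; Metelli et al., 2021). The harmonic-mean inequality in Lemma 2 appears in Papini et al. (2019). Algorithm 2 draws on hypothesis-driven experiments (Chernoff, 1959), pairwise tests on a net (Birgé, 1983), exponential weights (Freund and Schapire, 1997) and an optimism bonus (Zhang, 2022). Lemma 3 is akin to a bound on the star number of Hanneke and Yang (2015).

## 3 Problem Statement

A causal graph has a binary root $S\in\{s,s'\}$, an intervened node $V$ and an outcome $Y\in[0,1]$. Arm $k\in[K]$, where $K\ge2$, installs a known conditional $P_k(V\mid pa(V))$. The conditionals of the children of $S$ are also known. An *action* $a=(k,g)$ pulls arm $k$ and either leaves $S$ alone ($g=o$) or sets $S=g\in\{s,s'\}$. We observe $S$, $Y$ and the tuple $Z$ consisting of $\{V\}\cup ch(S)$ and their parents other than $S$.

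All actions share the unknown conditionals. Hence the law of $(Z,Y)$ under $a$ is $w_a(z)Q(dz,dy)$, with $w_a$ known and the measure $Q$ unknown. For $g\in\{s,s'\}$, $w_{k,g}$ is the product of the known conditionals at $S=g$. If $P(S)$ is known, we take $w_{k,o}=P(s)w_{k,s}+P(s')w_{k,s'}$. Otherwise we put the samples with $g=o$ on a disjoint copy of the sample space, include $S$ in $Z$ there, and take $w_{k,o}=P_k(V\mid pa(V))$ on that copy. Our upper bounds hold for either choice.

Throughout, $0/0=0$, and $c,C$ are positive universal constants that may change between lines.

### 3.1 Fairness Definition

Write $I(f)=\int yf(z)\,dQ$ and $d_k=w_{k,s}-w_{k,s'}$, and let
$$\mu_k=\mathbb E_{k,o}Y=I(w_{k,o}),\qquad \zeta_k=\mathbb E_{k,s}Y-\mathbb E_{k,s'}Y=I(d_k).$$
Since $S$ is a root, the two counterfactual quantities of Gao and Feng are $\pm\zeta_k$. Arm $k$ is *fair* if $|\zeta_k|<\mathcal E$. We take $0<\mathcal E\le2$, which includes the unconstrained case.

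### 3.2 Budget Constraint

Action $a$ costs $c_a$, and the $T$ pulls must have average cost at most $B>\min_ac_a$. After subtracting $\min_ac_a$ from $B$ and from all costs, some action is free. A probability vector $\nu$ on the actions is *feasible* if $\sum_ac_a\nu_a\le B$.

The *price* of action $a$ is $\kappa_a=\max\{1,c_a/B\}$. Pulls of total price at most $T$, padded with free pulls, respect the budget. A *design* is a vector $n\in\mathbb R_+^{3K}$, with price $\|n\|=\sum_a\kappa_an_a$ and density $w_n=\sum_an_aw_a$. Every feasible $\nu$ has $\|\nu\|\le2$. We also set $\kappa^g=\min_k\kappa_{k,g}$ and $\kappa_0=\max_g\kappa^g$.

### 3.3 Objective

The answer $k^\star$ is the fair arm with the largest mean, or $\perp$ if no arm is fair. We bound the probability $e(T,B)$ of returning anything else. If $k^\star=\perp$, let $\Delta_k=|\zeta_k|-\mathcal E$. Otherwise let $m^\star=\mathcal E-|\zeta_{k^\star}|$ and
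$$\Delta_k=\max\{|\zeta_k|-\mathcal E,\ \min(\mu_{k^\star}-\mu_k,m^\star)\}\quad(k\ne k^\star),\qquad \Delta_{k^\star}=\min\{m^\star,\min_{k\ne k^\star}\Delta_k\}.$$
We assume $\Delta=\min_k\Delta_k>0$ and write $R(\delta)=\{k:\Delta_k\le\delta\}$. For $k\neq k^\star$, the index $\rho_k$ of Gao and Feng equals $\log_2(1/\Delta_k)+O(1)$.

## 4 Main Result

To *run* a design $n$, sort the actions by decreasing price and give them consecutive intervals of lengths $n_a$, starting at $0$. For each integer $i\ge1$, draw an independent uniform point of $[i,i+1)$ and pull the action that owns it, if there is one. For a known function $f$, define
$$\hat I_n(f)=\sum_i\frac{Y_if(Z_i)}{w_n(Z_i)+|f(Z_i)|},\qquad \Psi(f,n)=\int\frac{f^2}{w_n+|f|}\,dQ.$$
The quantity $\Psi$ controls both the bias and the variance of $\hat I_n(f)$.

Our first result uses the divergences of Gao and Feng. In our notation, for $g\in\{s,s'\}$, they are
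$$M_{kj}=\log\mathbb E_{k,o}e^{P_k/P_j},\qquad D^g_{kj}=\log\big(\mathbb E_{k,s}e^{|d_k|/w_{j,g}}+\mathbb E_{k,s'}e^{|d_k|/w_{j,g}}\big).$$
Their allocation program defines $\sigma(R)=1/v^\star(B,R)$ by
$$\frac1{\sigma(R)}=\max_{\nu\text{ feasible}}\ \min_{k\in R}\ \min\Big\{\sum_j\frac{\nu_{j,o}}{M_{kj}},\ \sum_j\frac{\nu_{j,s}}{D^s_{kj}},\ \sum_j\frac{\nu_{j,s'}}{D^{s'}_{kj}}\Big\}.\tag{2}$$
The function $\sigma$ is monotone in $R$, and $\sigma\ge1$ because $M_{kj}\ge1$. Set
$$\sigma_k=\sigma(R(\Delta_k)),\qquad H=\max_k\frac{\sigma_k}{\Delta_k^2},\qquad L=\min\{K,\,1+\lfloor\log_2\sigma([K])\rfloor\}.$$

Our second result uses a finer complexity. Write $x=(\mu_j,\zeta_j)_{j\in[K]}$ for a generic point of $\mathbb R^{2K}$ and $x^\star$ for the true one.

**Definition 1.** A *certificate of margin $t$* for $k\in[K]\cup\{\perp\}$ at $x$ is a list of linear forms
$$\varphi_j(x)=\alpha_j(\mu_k-\mu_j)+\beta_j\zeta_j,\qquad j\in[K],$$
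where $\alpha_j\ge0$, and $\alpha_j=0$ if $k\in\{j,\perp\}$, such that
$$\varphi_j(x)-|\beta_j|\mathcal E\ge t\quad(j\ne k),\qquad |\beta_k|\mathcal E-|\varphi_k(x)|\ge t\quad(\text{if }k\ne\perp).\tag{3}$$
Its *size* is $\Lambda=\max_j(\alpha_j+|\beta_j|)$. Let $f_j=\alpha_j(w_{k,o}-w_{j,o})+\beta_jd_j$, so that $\varphi_j(x^\star)=I(f_j)$. A design $n$ *supports* the certificate if $\Psi(f_j,n)\le1$ for all $j$. Finally,
$$H^\star=\inf\big\{\max(\|n\|,\kappa_0\Lambda):\ n\text{ supports a certificate of margin }220\text{ at }x^\star\big\}.$$

For $t>0$, (3) forces $k$ to be the answer at $x$. Indeed, the second inequality makes $k$ fair, and the first makes each $j\ne k$ unfair or worse than $k$. Also $H^\star\ge220$, since $\varphi_j(x^\star)\le\Lambda$.

### 4.1 Algorithm

Algorithm 1 follows the successive rejection scheme of Gao and Feng, but it draws new samples only when $\sigma$ has halved.

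**Algorithm 1 (Lazy Successive Rejection).** Set $R=[K]$ and $\sigma'=\infty$. For $l=1,\dots,T$, with $\varepsilon_l=2^{-l}$:

1. If $\sigma(R)\le\sigma'/2$, set $\sigma'=\sigma(R)$, let $\nu$ solve (2), and draw a new batch by running $n=T\nu/(2L)$.
2. Put $\gamma=\varepsilon_lT/(16L\sigma')$. From the latest batch, compute $\hat\mu_k=\hat I_n(\gamma w_{k,o})/\gamma$ and $\hat\zeta_k=\hat I_n(\gamma d_k)/\gamma$ for $k\in R$.
3. Let $F=\{k\in R:|\hat\zeta_k|<\mathcal E-\varepsilon_l\}$. Remove $j$ from $R$ if $|\hat\zeta_j|\ge\mathcal E+\varepsilon_l$, or if $\hat\mu_j<\hat\mu_k-2\varepsilon_l$ for some $k\in F$.
4. Return $\perp$ if $R=\emptyset$. Return $k$ if $R=\{k\}\subseteq F$.

If the loop ends, return any answer.

Algorithm 2 takes a guess $N$ of $H^\star$, where $N\ge2$ is a power of two, and a price allowance $\tau$. It lets possible parameter values compete, each proposing the experiment that would certify it.

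**Algorithm 2 (Certificate Tournament).** Abstain if $\tau<6N$. Otherwise set $\eta=1/6000$ and $\xi=1/200$.

1. Obtain estimates $\hat\Psi$ from the pilot of Appendix A.4, at price at most $\tau/2$. If the law of $Z$ under each action is known, use $\hat\Psi=\Psi$ instead.
2. Let $G=(\mathbb Z/N)^{2K}\cap[-1,1]^{2K}$. A *candidate* is a tuple $(x,k,\varphi,n)$ such that:
   - $x\in G$, and $\varphi$ is a certificate for $k$ at $x$ with margin $215$, integer coefficients and size at most $N/\kappa_0$;
   - $\|n\|\le2N$, and every $\kappa_an_a$ is a multiple of $N/(3K)$;
   - $\hat\Psi(f_j,n)\le11$ for all $j$.

   The *players* are the candidates and the bare points of $G$. Player $y$ has a point $x^y$. Let $q_1$ be uniform on the players.
3. For $r=1,\dots,\bar r=\lfloor\tau/(4N)\rfloor$, draw a player from $q_r$. If it is a candidate $(x,k,\varphi,n)$, run $n$. For each pair $y,y'$, take the first $j$ with $|\varphi_j(x^y-x^{y'})|>106$ and set
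$$A_r(y,y')=\operatorname{sign}\big(|\hat I_n(f_j)-\varphi_j(x^{y'})|-|\hat I_n(f_j)-\varphi_j(x^y)|\big).$$
If there is no such $j$, or a bare point was drawn, set $A_r(y,y')=0$. Update $q_{r+1}(y)\propto q_r(y)e^{\eta G_r(y)}$, where
$$G_r(y)=\sum_{y'}q_r(y')A_r(y,y')+\xi\,\mathbf 1\{y\text{ is a candidate}\}.$$
4. Return $k$ if the candidates with answer $k$ have mass above $1/2$ under $\bar r^{-1}\sum_rq_r$. If there is no such $k$, abstain.

**Algorithm 3.** Given $p>1$, let $\omega_i\propto1/(i\log^p(i+1))$, $i\ge1$, sum to one. For $i=1,\dots,T$, call Algorithm 2 with $N=2^i$ and $\tau=\omega_iT$. Return the first answer obtained, or any answer if every call abstains.

### 4.2 Theoretical Result

**Theorem 1.** *Suppose $\sigma([K])<\infty$, and let $\rho=\lfloor\log_2(8/\Delta)\rfloor$. Algorithm 1 always respects the budget and, whether or not a fair arm exists,*
$$e(T,B)\le12K\rho\,\exp\Big(-\frac{T}{4096\,LH}\Big).$$

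**Proof Sketch.** Weighting by the mixture density gives variance $O(\sigma)$, where the earlier analysis pays $\sigma^2$. A batch stays within a factor two of optimal until $\sigma$ halves, so $L$ batches suffice.

**Remark 1.** The bound (1) assumes that a fair arm exists, and its algorithm stops once one arm remains. With that assumption and stopping rule, Theorem 1 holds with $k^\star$ omitted from the maximum defining $H$ and the minimum defining $\Delta$. Then $LH=O(\bar H/\log^2\bar H)$ on every instance. Indeed, the $k$-th term $u$ of $\bar H$ satisfies $\log^3(2+u)=O(\sigma_k\log^3(2/\Delta_k))$, so $H=O(\bar H/\log^3\bar H)$, while $L=O(\log\bar H)$. The gain is polynomial when the $\sigma_k$ are large.

We say that $S$ acts *upstream* if no child of $S$ is a proper descendant of $V$.

**Theorem 2.** *Suppose that $S$ acts upstream, or that the law of $Z$ under each action is known. For each $p>1$ there is $c_p>0$, depending only on $p$, such that Algorithm 3 always respects the budget and*
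$$e(T,B)\le(H^\star)^{CK}\exp\Big(-\frac{c_p\,T}{H^\star\log H^\star\,(\log\log H^\star)^p}\Big).$$
*If a power of two $N>H^\star$ is given, one call of Algorithm 2 has error at most $N^{CK}e^{-cT/N}$.*

**Proof Sketch.** Among any three wrong candidates, the experiment of one distinguishes another from the truth. So while wrong candidates have constant mass, the true point gains weight at a constant rate, independent of $K$. The regret bound for exponential weights limits how long this can last.

**Remark 2.** In the upstream case, Algorithm 3 uses neither $M$ nor $D$, both of which depend on the unknown part of the model. Its complexity can also be exponentially smaller than $H$. Let all actions be free, and let the arms be uniform on the $K=\binom{2b}{b}$ half-size subsets of $[2b]$. Take $\mathcal E=1$, and let $Y$ depend only on $V$, with mean $1/4+\mathbf 1\{V\le b\}/2$. Then $M_{kj}=\infty$ for $j\ne k$, so $H\ge K$ and $\bar H=\Omega(K^2)$. However, $\Delta=1/(2b)$, and two complementary arms $j,j'$ satisfy $w_{k,g}\le w_{j,g}+w_{j',g}$ for all $k,g$. Pulling only these two gives $H^\star=O(b^2)=O(\log^2K)$.

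Next we compare $H^\star$ with an oracle. Fix the law of $Z$, with $P(S)$ known. Let $Y$ be a binary sink outside $Z$, with $P(Y=1\mid Z,S)=\theta(Z)$. Call $\theta$ *regular* if the $\mu_k$ are distinct and no $|\zeta_k|$ equals $\mathcal E$. A *static procedure* pulls each action a deterministic number $(\nu_a+o(1))T$ of times, for a feasible $\nu$, and has vanishing error at every regular $\theta$. Let $\Gamma(\theta)$ be the supremum of $\limsup_T-T^{-1}\log e(T,B)$ at $\theta$ over static procedures. The procedure may thus be tuned to $\theta$.

**Theorem 3.** *Suppose that $w_{k,o}-w_{j,o}$ and $d_j$ are linearly independent in $L^1(Q)$ for all $j\ne k$. There is $A$, depending only on the law of $Z$ and the prices, such that every regular $\theta$ with values in $[1/4,3/4]$ satisfies*
$$H^\star\le C\,\Gamma^{-1}+A(1+\Gamma^{-1/2}).$$
*In particular, $\Gamma\le2C/H^\star$ whenever $H^\star$ exceeds a threshold that depends only on $A$.*

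The last theorem applies to all adaptive algorithms, even those that know the law of $Z$.

**Theorem 4.** *(a) For all integers $J\ge16$ and $K\ge J+2$, there is a finite family of instances, each with a fair arm and with $J\le L\le J+4$, with the following property. For every algorithm and every $T$, some instance in the family has*
$$e(T,B)\ge\tfrac14\exp\Big(-\frac{3000\,T}{LH}\Big).$$
*(b) For no $c>0$ does an algorithm satisfy*
$$\liminf_{T\to\infty}-\frac1T\log e(T,B)\ge\frac{c}{H^\star\log H^\star\log\log H^\star}$$
*on all upstream instances with a fair arm, even if the cost constraint is vacuous.*

Complete proofs are in the appendix.

## 5 Conclusion

We determined, up to a universal constant, the best error exponent that can be guaranteed in terms of $L$ and $H$. We also located the price of adapting to the oracle complexity: it is $\log H^\star(\log\log H^\star)^p$, attainable exactly when $p>1$. The constants were not optimized. Algorithm 1 only solves linear programs, but Algorithm 2 enumerates a net of exponential size, which also causes the prefactor in Theorem 2. We leave open whether an efficient algorithm attains that exponent with a polynomial prefactor.

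## A Proofs

### A.1 Smoothed Importance Sampling Estimator

**Lemma 1.** *Running $n$ has total price at most $\|n\|$. For every $f\in L^1(Q)$ and real $u$,*
$$\mathbb P\big(|\hat I_n(f)-I(f)|>2\Psi(f,n)+1+u\big)\le2e^{-u}.$$

*Proof.* Let $\kappa(t)$ be the price of the action owning the point $t$, or $0$ if there is none. This function is nonincreasing, so draw $i$ has price at most $\int_{i-1}^i\kappa(t)\,dt$. Summing over $i\geq1$ proves the first claim.

Let $h=f/(w_n+|f|)\in[-1,1]$. Add a fictitious draw from $[0,1)$, and let $X_i=Y_ih(Z_i)$, with $X_i=0$ if nothing is pulled. The $X_i$, $i\ge0$, are independent. Since $hw_n=f-h|f|$,
$$\Big|\sum_i\mathbb EX_i-I(f)\Big|\le\int|hf|\,dQ=\Psi,\qquad\sum_i\mathbb EX_i^2\le\int h^2w_n\,dQ\le\Psi.$$
The inequality $e^t\le1+t+t^2$ on $[-1,1]$ gives $\mathbb E\exp(\pm(\sum_iX_i-I(f)))\le e^{2\Psi}$. Apply Markov's inequality, and note that dropping $X_0$ changes the sum by at most $1$. ∎

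### A.2 Comparison with the Divergences

**Lemma 2.** *If $\nu$ solves (2) and $k\in R$, then $\int f^2/w_\nu\,dQ\le2\sigma(R)$ for $f\in\{w_{k,o},d_k\}$.*

*Proof.* Forgetting $S$ cannot increase the second moment of a likelihood ratio. With Jensen's inequality, this gives $\int w_{k,o}^2/w_{j,o}\,dQ\le\mathbb E_{k,o}[P_k/P_j]\le M_{kj}$. Similarly, $|d_k|\le w_{k,s}+w_{k,s'}$ gives
$$\int\frac{d_k^2}{w_{j,s}}\,dQ\le\mathbb E_{k,s}\frac{|d_k|}{w_{j,s}}+\mathbb E_{k,s'}\frac{|d_k|}{w_{j,s}}\le2D^s_{kj}.$$

Now suppose $\int f^2/w_a\,dQ\le\chi_a$ for the actions in some set. Over that set, put $v=\sum_a\nu_a/\chi_a$ and $\lambda_a=\nu_a/(v\chi_a)$. The $\lambda_a$ sum to one, so Cauchy–Schwarz gives $1/w_\nu\le\sum_{a:\lambda_a>0}\lambda_a^2/(\nu_aw_a)$. Hence $\int f^2/w_\nu\,dQ\le1/v$. In both cases, $v\ge1/(2\sigma(R))$ by (2). ∎

### A.3 Proof of Theorem 1

Each batch after the first requires a strictly smaller nonempty $R$ and a halving of $\sigma$. So there are at most $L$ batches, each of price at most $T/L$.

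Let $u=T/(4096LH)$. We may assume $u\ge1$, since otherwise the bound exceeds one. Then $T\ge\rho$, because $H\ge\Delta^{-2}$.

Condition on the history up to the moment a batch is drawn, for a set $R'$ with $\sigma'=\sigma(R')$. For $k\in R'$, $f\in\{w_{k,o},d_k\}$ and any level $l$, Lemma 2 gives
$$2\Psi(\gamma f,n)\le8\gamma^2\sigma'L/T=\gamma\varepsilon_l/2.$$
By Lemma 1, the corresponding estimate errs by more than $\varepsilon_l$ with probability at most $2e\cdot\exp(-\varepsilon_l^2T/(32L\sigma'))$.

Call $l$ *admissible* for this batch if $\sigma'\le128H\varepsilon_l^2$. The exponent is at least $u$ at the largest admissible level, and it quadruples at each smaller level. So the probability that some estimate from this batch errs at an admissible level is at most
$$4eK\sum_{i\ge0}e^{-4^iu}\le12Ke^{-u}.$$
Thus, outside an event of probability $12K\rho e^{-u}$, this happens for none of the first $\rho$ batches. We work outside that event.

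We show by induction that every executed level $l$ starts with $\emptyset\neq R\subseteq R(8\varepsilon_l)$, and with $k^\star\in R$ if $k^\star\ne\perp$. This is clear for $l=1$. If it holds at level $l$, then $\Delta\le8\varepsilon_l$, so $l\le\rho$. Let $k$ have the largest gap in $R(8\varepsilon_l)$. After step 1,
$$\sigma'<2\sigma(R)\le2\sigma_k\le2H\Delta_k^2\le128H\varepsilon_l^2.$$
So all estimates at this level are $\varepsilon_l$-accurate. Therefore $F$ contains only fair arms, and $k^\star$ is not removed.

Consider $j\ne k^\star$ with $\Delta_j>4\varepsilon_l$. Either $|\zeta_j|>\mathcal E+4\varepsilon_l$, or both $k^\star\in F$ and $\mu_{k^\star}-\mu_j>4\varepsilon_l$. In each case $j$ is removed. If $k^\star\neq\perp$ and the algorithm continues, then another arm survives or $k^\star\notin F$, and in both cases $\Delta_{k^\star}\le4\varepsilon_l$. Since $4\varepsilon_l=8\varepsilon_{l+1}$, the induction is complete. The algorithm therefore stops by level $\rho$ with the correct answer.

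Under the stopping rule of Remark 1, every executed level has an arm other than $k^\star$ in $R$. So $k$ above can be chosen different from $k^\star$, which proves that variant. ∎

### A.4 Learning the Leakage

If $S$ acts upstream, then $Z=(U,V)$, where $U$ contains no descendant of $V$. The $z$-marginal of $Q$ is $Q(du)\,dv$, where $dv$ is the reference measure of the $P_k$. The known function $\pi_g(u)=\int w_{k,g}(u,v)\,dv$ does not depend on $k$, and it is the density of $U$ under $(k,g)$.

The pilot has $m=\lfloor\tau/6\rfloor$ independent steps. A step chooses type $g\in\{o,s,s'\}$ with probability $1/(3\kappa^g)$ and pulls the cheapest action of that type. With the remaining probability it does nothing. The observed $U$ thus has sub-density $\pi=\sum_g\pi_g/(3\kappa^g)$. Let $\hat\Psi(f,n)$ be the average over the steps of
$$\frac1{\pi(U)}\int\frac{f^2}{w_n+|f|}(U,v)\,dv,$$
where idle steps count as zero. This variable has mean $\Psi(f,n)$. Since $\pi_g\le3\kappa_0\pi$, it lies in $[0,6N]$ whenever $f$ comes from a certificate of size at most $N/\kappa_0$.

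For $X\in[0,1]$ we have $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Chernoff's method then shows that each fixed such pair $(f,n)$ satisfies
$$\hat\Psi\le2\Psi+1\quad\text{and}\quad\Psi\le2\hat\Psi+2\tag{4}$$
with probability at least $1-2e^{-m/(6N)}$.

Algorithm 2 abstains if the price of the pilot is about to exceed $\tau/2\ge3m$. The price of a step has mean $1$ and is at most $\kappa_0$. By the same method, this abstention has probability at most $e^{-m/\kappa_0}$.

### A.5 Online Analysis and Proof of Theorem 2

A candidate is *wrong* if its answer is not $k^\star$. Candidate $y$ *exposes* $y'$ if $|\varphi^y_j(x^{y'}-x^\star)|>107$ for some $j$.

**Lemma 3.** *If $y_1,y_2,y_3$ are wrong candidates, not necessarily distinct, then $y_i$ exposes $y_{i'}$ for some $i\ne i'$. Consequently, if $q$ gives mass $W$ to wrong candidates and $y,y'\sim q$ are independent, then $y$ exposes $y'$ with probability at least $W^2/6$.*

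*Proof.* Suppose that no $y_i$ exposes another, and write $x^i,\varphi^i$ for the point and certificate of $y_i$.

First assume that two of them, say $y_1$ and $y_2$, have different answers. Let $x=x^1+x^2-x^\star$. Moving from $x^1$ to $x$ changes each form of $y_1$ by at most $107$. Moving from $x^2$ to $x$ changes each form of $y_2$ by at most $107$. So both certificates have positive margin at $x$. Then $x$ has two different answers, which is impossible.

Now assume that all three have the same wrong answer $k$. Take $j=k$ if $k$ is an unfair arm, and $j=k^\star$ otherwise. For any permitted coefficients, the left side of the $j$-th inequality in (3) is nonpositive at $x^\star$. Hence the $3\times3$ matrix $\big(\varphi^i_j(x^{i'}-x^\star)\big)_{i,i'}$ has diagonal entries of absolute value at least $215$. Its other entries have absolute value at most $107$. It is strictly diagonally dominant, hence invertible. But the three forms lie in the span of $\mu_k-\mu_j$ and $\zeta_j$ (of $\zeta_j$ alone if $k=\perp$). So its rank is at most two, a contradiction.

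For the last claim, let $P$ be the probability that $y,y'$ are both wrong and $y$ exposes $y'$. Draw three independent players. A union bound over the six ordered pairs gives $W^3\le6PW$. ∎

Let $\tilde x$ be a nearest point of $G$ to $x^\star$. Every form in a certificate of size at most $N$ satisfies
$$|\varphi_j(\tilde x-x^\star)|\le\frac{2\alpha_j+|\beta_j|}{2N}\le1.\tag{5}$$

**Lemma 4.** *With probability at least $1-N^{CK}e^{-c\tau/N}$, Algorithm 2 does not return a wrong answer, and it returns $k^\star$ if $N>H^\star$.*

*Proof.* The permitted designs correspond to vectors in $\mathbb Z_+^{3K}$ with sum at most $6K$, so there are at most $2^{9K}$ of them. Hence at most $(K+1)(2N+1)^{4K}2^{9K}$ tuples satisfy the first two conditions of step 2, and there are at most $N^{C_0K}$ players for a universal $C_0$. We may assume $\tau\ge6N$ and $C_0K\log N\le\eta^2\bar r$, since otherwise the claim is trivial for suitable $c,C$.

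*The pilot.* Except with probability $N^{CK}e^{-c\tau/N}$, (4) holds for all these tuples. If $N>H^\star\ge\kappa_0$, the pilot also stays within its allowance except with probability $e^{-m/N}$. If $N\le H^\star$, abstaining is harmless. So we condition on a completed pilot satisfying (4). Every candidate then has $\Psi(f_j,n)\le24$ for all $j$.

*A true candidate.* Suppose $N>H^\star$. Take a certificate of margin $220$ at $x^\star$ and a supporting design with $\max(\|n\|,\kappa_0\Lambda)\le N$. Round the design up to the permitted multiples, which adds at most $N$ to its price. Round the coefficients toward zero.

Each $f_j$ moves by at most $4$ in $L^1(Q)$. Since $t\mapsto t^2/(w+|t|)$ is 1-Lipschitz, we now have $\Psi\le5$, and so $\hat\Psi\le11$. Rounding the coefficients reduces the margin by at most $2+\mathcal E\le4$. By (5), moving to $\tilde x$ reduces it by at most $1$ more. We obtain a candidate $\tilde y$ with point $\tilde x$. If $N\le H^\star$, let $\tilde y$ instead be the bare point $\tilde x$.

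*One round.* Suppose a candidate is drawn and one of its forms $\varphi_j$ is used to compare $\tilde y$ with $y'$. By Lemma 1 with $u=3$ and by (5), we have $|\hat I_n(f_j)-\varphi_j(\tilde x)|\le53$ with probability at least $0.9$. In that case $A_r(\tilde y,y')=1$. So $A_r(\tilde y,y')$ has conditional mean at least $0.8$ when a comparison is made, and it is zero otherwise.

By (5), a comparison is made whenever the drawn candidate exposes $y'$. Let $W_r$ be the $q_r$-mass of wrong candidates, and put $X_r=\sum_{y'}q_r(y')A_r(\tilde y,y')\in[-1,1]$. Lemma 3 gives $\mathbb E[X_r\mid\text{past}]\ge W_r^2/8$. By the Azuma–Hoeffding inequality, except with probability $e^{-\eta^2\bar r/2}$,
$$\sum_rX_r\ge\frac18\sum_rW_r^2-\eta\bar r.\tag{6}$$

*All rounds.* Let $P_r$ be the $q_r$-mass of all candidates. Since $A_r$ is antisymmetric, $\sum_yq_r(y)G_r(y)=\xi P_r$. As $|G_r|\le2$, the total unnormalized weight grows in round $r$ by a factor of at most $\exp(\eta\xi P_r+4\eta^2)$. Comparing it with the weight of $\tilde y$ gives
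$$\sum_rG_r(\tilde y)-\xi\sum_rP_r\le\frac{C_0K\log N}{\eta}+4\eta\bar r\le5\eta\bar r.$$
Write $\bar W,\bar P$ for the averages over the rounds. With (6) and Jensen's inequality, we get
$$\bar W^2/8+\xi\big(\mathbf 1\{\tilde y\text{ is a candidate}\}-\bar P\big)\le6\eta=\xi/5.$$
Thus $\bar W^2\le48\xi/5<1/16$, and no wrong answer is returned. If $N>H^\star$, then also $\bar P\ge4/5$. The candidates with answer $k^\star$ then have average mass $\bar P-\bar W>1/2$. ∎

*Proof of Theorem 2.* A call spends at most $\tau/2+2N\bar r\le\tau$, so the budget is respected. The claim for a given $N$ is Lemma 4 with $\tau=T$.

Let $i^\star$ be the least $i$ with $2^i>H^\star$. If $i^\star>T$, the bound is trivial. Otherwise, Algorithm 3 is correct unless the conclusion of Lemma 4 fails for some $i\le i^\star$. This has probability at most
$$i^\star(2H^\star)^{CK}\exp\big(-c\,\omega_{i^\star}T/(2H^\star)\big).$$
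Since $H^\star\ge220$ and $i^\star=O(\log H^\star)$, the theorem follows. ∎

### A.6 Proof of Theorem 3

Here and in Appendix A.7 we use the data-processing bound
$$P(E)\log\frac1{P'(E)}\le\mathrm{KL}(P\|P')+\log2,\tag{7}$$
valid for any event $E$. We also use the Bernoulli bound $\mathrm{kl}(u,v)\le\frac{16}3(u-v)^2$ for $v\in[1/4,3/4]$.

Write $k=k^\star$. Fix $0<\gamma<\Gamma$ and a static procedure with proportions $\nu$ and exponent above $\gamma$. Put $n=\nu/(12\gamma)$, so that $\|n\|\le1/(6\gamma)$. Define
$$\mathcal K=\Big\{h:|h|\le1,\ \int h^2w_n\,dQ\le1\Big\},\qquad|f|_{\mathcal K}=\sup_{h\in\mathcal K}\int fh\,dQ.$$

*No nearby alternative.* For $h\in\mathcal K$, the divergence of the data under $\theta+h/8$ from the data under $\theta$ is at most $\frac T{12}\int h^2w_\nu\,dQ+o(T)\le\gamma T+o(T)$. If $\theta+h/8$ were regular with a different answer, (7) would bound the exponent at $\theta$ by $\gamma$, a contradiction.

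It follows that the parameters of $\theta+h/8$ avoid the open sets
$$O_j=\{\mu_k<\mu_j,\ |\zeta_j|<\mathcal E\}\quad(j\ne k),\qquad O_k=\{|\zeta_k|>\mathcal E\}.$$
When $k=\perp$, we omit $O_k$ and the condition $\mu_k<\mu_j$. To see the claim, note that $\theta+th/8$ is regular for all but finitely many $t$, and that membership in an open set persists for $t$ slightly below $1$.

*A certificate.* Let $j\ne k$. As $h$ ranges over $\mathcal K$, the pairs $(\mu_k-\mu_j,\zeta_j)$ form a convex set disjoint from the open convex set $O_j$. By separation, there is a nonzero $(\alpha_j,\beta_j)$ with
$$\varphi_j(x^\star)-|f_j|_{\mathcal K}/8\ge\sup_{O_j}\varphi_j.$$
The supremum is finite, so $\alpha_j\ge0$ and the supremum equals $|\beta_j|\mathcal E$. If $k=\perp$, the same argument applies to $\zeta_j$ alone. If $k\ne\perp$, avoiding $O_k$ gives $\mathcal E-|\zeta_k|\ge|d_k|_{\mathcal K}/8$.

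Linear independence makes all these norms positive. So we may normalize to $|f_j|_{\mathcal K}=1$ for every $j$, and we obtain a certificate of margin $1/8$.

The design $n$ supports it. Otherwise $\Psi=\Psi(f_j,n)>1$ for some $j$. Then $h=\Psi^{-1/2}f_j/(w_n+|f_j|)$ lies in $\mathcal K$ and has $\int f_jh\,dQ=\sqrt\Psi>1$, a contradiction.

*Raising the margin.* Cauchy–Schwarz gives $\|f_j\|_1^2\le\Psi(f_j,n)(\|n\|+\|f_j\|_1)$, so $\|f_j\|_1\le1+\sqrt{\|n\|}$. By linear independence, the size satisfies $\Lambda\le A_0(1+\sqrt{\|n\|})$, where $A_0$ depends only on the law of $Z$.

Let $n'_a=n_a+\Lambda$ for all $a$. Then $w_{n'}\ge w_n+|f_j|$, and for every $t>0$,
$$\Psi(tf_j,t^2n')\le\int\frac{f_j^2}{w_{n'}}\,dQ\le\Psi(f_j,n)\le1.$$
Taking $t=1760$ gives margin $220$. Hence $H^\star\le1760^2\big(\|n\|+\Lambda\sum_a\kappa_a\big)$. Letting $\gamma\uparrow\Gamma$ completes the proof. ∎

### A.7 Proof of Theorem 4

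Let $S$ be uniform, with a binary child $X$ such that $P(X=1\mid s)=3/4$ and $P(X=1\mid s')=1/4$. Arm $k$ sets $V=\min(k,J+2)$. The outcome is Bernoulli with mean $\mu_V+(2X-1)\zeta_V$, so the arms have exactly the parameters $(\mu_V,\zeta_V)$. Let $\mathcal E=1/8$ and $\delta_k=2^{-k-3}$. Instance $0$ has
$$(\mu_k,\zeta_k)=\begin{cases}\big(\frac12+\frac{J+1-k}{16J},\ \mathcal E+\delta_k\big),&k\le J,\\[2pt] (\frac12,0),&k=J+1,\\[2pt] (\frac12,\frac14),&k\ge J+2.\end{cases}$$
For each integer $m\in[2\log_2J,J]$, instance $m$ changes only $\zeta_m$, to $\mathcal E-\delta_m$. There are at least $J/2$ such $m$. All Bernoulli means lie in $[1/4,3/4]$. The answer is $J+1$ on instance $0$ and $m$ on instance $m$.

Let $B=1$. Each action of arm $k\le J$ costs $\kappa_k\ge1$, to be chosen below, and all other actions are free. Let $q_k$ be the expected cost spent on arm $k$ under instance $0$, divided by $T$. Then $\sum_kq_k\le1$, and the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_m)\le\frac{64}3q_mT\delta_m^2/\kappa_m$.

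Write $e_m$ for the error on instance $m$. If $e_0\le1/2$, apply (7) to the event of returning $J+1$. This gives
$$e_m\ge\tfrac14\exp(-43\,q_mT\delta_m^2/\kappa_m).\tag{8}$$

*(a)* Take $\kappa_k=2^{J-k}$. If $e_0>1/2$, instance $0$ proves the claim, so assume (8).

Between identical arms, $M=1$ and $D^g\le\log(2e^2)<3$. For $i\le J$, put mass $1/(9\kappa_i)$ on each action of arms $i,\dots,J+2$. This uses total mass $(J-i+3)/(3\cdot2^{J-i})\le1$ and cost at most $2/3$. Put the remaining mass on a free action. This allocation shows that $\sigma(\{i,\dots,K\})\le27\kappa_i$. Also $\sigma([K])\ge\kappa_1$, because $M_{1j}=\infty$ for $j\ne1$. Hence $J\le L\le J+4$.

On instance $m$ we have $\delta_m\le1/(16J)$. So the gaps are $\delta_k$ for $k<m$, then $\delta_m$ for $m\le k\le J+1$, and $1/8$ for the other arms. Since $\kappa_i/\delta_i^2$ increases with $i$, we get $H\le27\kappa_m/\delta_m^2$. Some $m$ has $q_m\le2/J\le2.5/L$. As $43\cdot27\cdot2.5<3000$, (8) proves (a).

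*(b)* Take $\kappa_k=1$ and $K=J+2$, so that the cost constraint is vacuous. On instance $m$, use $(\alpha_k,\beta_k)=(0,220/\delta_k)$ for $k\le m$ and $(\alpha_k,\beta_k)=(3520J,0)$ for $k>m$. This is a certificate of margin $220$.

Put $2\beta_k^2$ on each of the actions $(k,s)$ and $(k,s')$, and put $2(3520J)^2$ on every action $(k,o)$. This design supports the certificate, because $\int(w-w')^2/(w+w')\,dQ\le2$ for any two densities. Thus $H^\star=O(4^m+J^3)=O(4^m)$.

Suppose an algorithm had the stated exponent. Then $e_0\to0$, and (8) would give $\liminf_Tq_m\ge c'/(m\log m)$, with $c'>0$ independent of $J$. Therefore
$$1\ge c'\sum_{2\log_2J\le m\le J}\frac1{m\log m}.$$
The sum is unbounded as $J\to\infty$, a contradiction. ∎

Gao and Feng assume that the arms have a common support. To meet this assumption, mix each $P_k$ above with a weight $\epsilon$ of the uniform law on $[J+2]$. For $\epsilon$ small enough in terms of $J$, the gaps and margins change by factors close to one, and the upper bounds on $\sigma$ still hold. In (8), $q_m$ becomes $q_m+\epsilon\kappa_m$. Both lower bounds therefore persist, with at most a change of constants.
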